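# The Cost of an Unknown Active Subspace: Lower Bounds for Low-Rank Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb R^p$ has rank $r$ if its gradients span an $r$-dimensional subspace. Low-Rank Gradient Descent (`LRGD`) spends $rp$ directional derivatives to find this subspace, and $r$ per iteration afterwards. Random embeddings avoid the initial cost. We prove that deterministic algorithms cannot avoid it, up to a logarithmic factor. They need $\Omega(p\min\{r/\log p,\sqrt\kappa\log(1/\epsilon)\})$ directional derivatives when the objective is strongly convex on its active subspace, and $\Omega(p\min\{r/\log p,1/\epsilon^2\})$ in the non-convex setting. In high dimension, both bounds are tight up to the factor $\log p$. For non-convex functions of fixed rank at high accuracy, we determine the complexity within a factor of two as $p\to\infty$. Queries are unrestricted, answers are exact, and the hard functions are exactly low-rank.

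## 1 Introduction

A gradient in $\mathbb R^p$ costs $p$ directional derivatives. Cosson, Jadbabaie, Makur, Reisizadeh and Shah [1] observed that this cost falls to $r$ when all gradients lie in a known $r$-dimensional *active subspace*. Their algorithm, `LRGD`, obtains the subspace from $r$ full gradients. Its stated oracle complexities are $O(r\log(1/\epsilon)+rp)$ for strongly convex objectives and $O(r/\epsilon^2+rp)$ for non-convex ones. The term $rp$ dominates both in high dimension, which raises the following question:

> *Must an algorithm pay for the whole active subspace in order to optimize a low-rank function?*

Counting parameters does not settle this. Restricting the function to a random subspace of dimension $O(r)$ preserves its infimum and, up to constants, its conditioning. A randomized algorithm can therefore optimize at a cost independent of $p$, without ever learning the active subspace. A deterministic algorithm needs $\Omega(p)$ calls to find any direction of variation. One might hope that a few gradients would then be enough to select a good subspace. We show that nearly $r$ gradients' worth of calls are needed.

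**Main contributions.** Write $N=\sqrt\kappa\log(\Delta/\epsilon)$ and $T=L\Delta/\epsilon^2$, where $L$ is the smoothness constant, $\kappa$ the condition number and $\Delta$ the initial gap.

| | strongly convex | non-convex |
|---|---|---|
| `LRGD` [1] | $O(rp+\sqrt\kappa\,rN)$ | $O(rp+rT)$ |
| Random embedding (known) | $O(rN)$ | $O(rT)$ |
| Deterministic upper bound | $O(\min\{pN,\,rp+rN\})$ | $O(\min\{pT,\,rp+rT\})$ |
| **Deterministic lower bound** | $\Omega(p\min\{\lceil r/\log p\rceil,N\})$ | $\Omega(p\min\{\lceil r/\log p\rceil,T\})$ |

*Table 1: Directional oracle complexities for functions of rank at most $r$.*

1. We prove the lower bounds of Table 1 (Theorems 3.1 and 3.2). When $N,T\le p$, they determine the deterministic complexity up to a factor $O(\log p)$.
2. When $r\ge N\log p$, or $r\ge T\log p$, the bounds match up to constants. At fixed conditioning and accuracy, rank $O(\log p)$ is thus already as hard as rank $p$.
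3. For non-convex functions with $T\ge256^r$, we prove the lower bound $r(p-r-1)/2$, with no logarithm (Theorem 3.3).

**Related work.** The closest result is due to Peng, Tang and Jia [2]. They consider non-convex functions whose Hessians are dominated by a matrix of trace $LE$. For $ET\le p$, they show that the deterministic complexity is $\widetilde\Theta(p\min\{T,\sqrt{ET}\})$ and the randomized complexity is $\Theta(ET)$. Their hard functions control distant queries through $\|\theta\|$, and so have rank $p$. Their class with $E=r$ contains the functions of rank $r$, but their lower bound cannot hold on that subclass when $r\ll T$, since it would exceed $O(rp)$.

Other recent lower bounds for exact scalar oracles [3, 4, 5] impose no rank constraint. Applied in dimension $r$, they give no dependence on $p$. To our knowledge, the only previous bound that grows with $p$ for exactly low-rank functions is the immediate $\Omega(p)$. Randomized methods for these functions are developed in [6, 7, 8].

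We use a resisting oracle [9] and the chains of Nesterov [10] and Carmon et al. [11]. As in [2], each chain direction is fixed after a phase of $\Omega(p)$ calls. The idea of forcing informative queries near the kernel of a random matrix comes from the memory lower bounds of Marsden et al. [12]. Our two main additional ingredients are a bound on how quickly *exact* directional derivatives reveal this kernel, and a way to add strong convexity along new directions without changing old answers. Both rely on smooth convex interpolation [13].

**Outline.** Section 2 gives the model and the general construction. Section 3 states the complexity bounds. The appendices contain the proofs.

## 2 Formal setup and low-rank structure

**Notation.** See Appendix A, which also states the standard results that we use.

### 2.1 Preliminaries

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The *active subspace* $H$ of $f:\mathbb R^p\to\mathbb R$ is the span of its gradients, and the *rank* of $f$ is $\dim H$.

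**Non-convex setting.** The objective is $L$-smooth, has rank at most $r$, and satisfies $f(0)-\inf f\le\Delta$. A solution is a point with $\|\nabla f(\theta)\|\le\epsilon$.

**Strongly convex setting.** In addition, the restriction of $f$ to $H$ is $\mu$-strongly convex, and $\kappa=L/\mu$. A solution is a point with $f(\theta)-\inf f\le\epsilon$.

**Computation model.** A call $(\theta,v)\in\mathbb R^p\times\mathbb R^p$ returns the real number $\langle\nabla f(\theta),v\rangle$. A deterministic algorithm chooses its calls and its output as arbitrary Borel functions of the earlier answers. This covers `LRGD` with fixed sample points, as well as the iterated and adaptive variants in [1].

**Definition 2.1 (Oracle complexity).** We write $\mathcal C_{\rm nc}$ and $\mathcal C_{\rm sc}$ for the least worst-case number of calls of a deterministic algorithm that solves every instance of the respective setting.

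### 2.2 Random embeddings

The following known observation (cf. [6, 8]) shows that lower bounds growing with $p$ must restrict randomness.

**Proposition 2.1 (Randomized upper bounds).** *For $N,T\ge1$ and $\Delta\geq 2\epsilon$ in the strongly convex case, a randomized algorithm succeeds with probability at least $2/3$ using $O(rN)$ calls in the strongly convex setting and $O(rT)$ calls in the non-convex setting.*

### 2.3 Masked chains

Our hard functions have the form $F(B^\top\theta)$. The argument $z=(w,x)\in\mathbb R^d\times\mathbb R^n$ of $F$ consists of a *mask* $w$ and a *chain* $x$. For a small constant $c_0\le1/2048$, we assume
$$2\le n\le \frac{c_0d}{\log p},\qquad d\le c_0p,\tag{1}$$
and we set
$$\lambda^2=\frac{2048\log p}{d},\qquad b=\lfloor p/10\rfloor,\qquad m=nb .$$
Then $n\lambda^2\le1$, and $p$ is large when $c_0$ is small. Call number $t$ belongs to *phase* $i(t)=\lceil t/b\rceil$.

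Let $E_i=\{z:x_j=0\text{ for all }j>i\}$. Let $z^{[i]}$ be $z$ with $x_i,\dots,x_n$ set to zero.

**Definition 2.2 (Masked chain).** A point $z$ is *$i$-masked* if $x_i=0$ and $|x_j|\le\lambda\|w\|$ for all $j>i$. A function $F_0$ is a *masked chain* if
$$\nabla F_0(z)=\nabla F_0(z^{[i]})\in E_i$$
for every $i\in[n]$ and every $i$-masked $z$.

**Proposition 2.2 (Low-rank resisting oracle).** *For every $L_0$ there is $c_0>0$ such that the following holds under (1). Let $F_0$ be an $L_0$-smooth masked chain, let $\nu\in[0,1]$, and let $z^*=(0,x^*)$ with $x^*\ge0$. Suppose that*
$$g^*:=\nabla F_0(z^*)+2\nu z^*\in E_1 .$$
*For every deterministic algorithm, there are a matrix $B\in\mathbb R^{p\times(d+n)}$ with singular values in $[1/2,2]$ and a function*
$$F(z)=F_0(z)+\nu\left(\tfrac12\|x\|^2+R(z)\right)+h(z)$$
*such that:*

1. *$R$ is convex and $18$-smooth, with $\nabla R(z^*)=z^*$.*
2. *$h$ is $p^{-3}$-smooth, with $h(z^*)=0$ and $\nabla h(z^*)=0$.*
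3. *On $f(\theta)=F(B^\top\theta)$, the algorithm's query points $\theta_t$ are such that $B^\top\theta_t$ is $i(t)$-masked for all $t\le m$.*

The proof, in Appendix C, takes $w=W^\top\theta$ for a Gaussian matrix $W$. To see past the mask, an algorithm must find vectors near the kernel of $W^\top$. The adversary makes new chain directions orthogonal to these vectors, which is possible until they span $\Omega(p)$ dimensions. The small random term $h$ lets us compare the answers with linear measurements of $W$. This comparison shows that finding so many vectors takes $\Omega(dp/\log p)$ calls. Finally, the derivative of $R$ cancels that of $\frac12\|x\|^2$ along each chain direction, at all points queried before that direction was chosen.

## 3 Lower bounds and matching guarantees

Throughout this section, $1\le r\le p$, and $c,C>0$ are absolute constants.

### 3.1 Oracle complexity in the strongly convex setting

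**Theorem 3.1 (Exactly low-rank and strongly convex case).** *If $p$, $\kappa$ and $\Delta/\epsilon$ are at least $C$, then*
$$c\,p\min\left\{\left\lceil\frac r{\log p}\right\rceil,N\right\}\le\mathcal C_{\rm sc}\le C\min\{pN,\;rp+rN\}.$$

The proof is in Appendix D.1. Poor conditioning is not needed. With constant $\kappa$, the lower bound is $\Omega(rp/\log p)$ as soon as $\log(\Delta/\epsilon)\ge r/\log p$. For $N\le p$, one of two simple strategies is always near-optimal: ignore the low-rank structure, or learn all of it.

### 3.2 Oracle complexity in the non-convex setting

**Theorem 3.2 (Exactly low-rank and non-convex case).** *If $p$ and $T$ are at least $C$, then*
$$c\,p\min\left\{\left\lceil\frac r{\log p}\right\rceil,T\right\}\le\mathcal C_{\rm nc}\le\min\{p(2T+1),\;rp+r(2T+1)\}.$$

The proof is in Appendix D.2. The lower bound also applies to the approximately low-rank non-convex classes of [1], which contain the exact class. At high accuracy, an elementary construction removes the logarithm.

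**Theorem 3.3 (Non-convex case at high accuracy).** *If $T\ge256^r$, then $\mathcal C_{\rm nc}\ge r(p-r-1)/2$. This holds even if each call reveals $f$ on all of $\mathrm{span}(\theta,v)$.*

The proof is in Appendix D.3. For fixed $r$ and $T\ge256^r$, the complexity therefore lies between $(\frac12-o(1))rp$ and $(1+o(1))rp$ as $p\to\infty$.

**Conclusion.** The term $rp$ in the guarantees of [1] is necessary for deterministic algorithms, up to a logarithm, whenever full-gradient methods are not already cheaper. We do not know whether the logarithm can always be removed. We also do not address whether the terms $rN$ and $rT$ are necessary when $N,T>p$.

# Appendices

## A Notation and standard results

We write $[n]=\{1,\dots,n\}$ and $\Pi_V$ for orthogonal projection onto $V$. For $a>0$, $\lceil a\rceil_2$ is the least number $2^k\ge a$ with $k\in\mathbb Z$, and $\lceil0\rceil_2=0$. The value of $C$ may change between occurrences. In Appendix C it may depend on $L_0$, but not on $c_0$.

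**Interpolation** [13, Corollary 1]. Finitely many triples $(z_s,g_s,f_s)$ are the points, gradients and values of a convex $L$-smooth function if and only if, for all $s,t$,
$$f_s-f_t-\langle g_t,z_s-z_t\rangle\ge\frac{\|g_s-g_t\|^2}{2L}.\tag{2}$$

**Acceleration** [10]. On a smooth strongly convex function with initial gap at most $\Delta$, accelerated gradient descent has error at most $2\Delta e^{-k/\sqrt\kappa}$ after $k$ gradients.

**Probability.** The singular values of a standard Gaussian $a\times a'$ matrix, with $a\ge a'$, lie within $\sqrt{a'}+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [14]. A uniform unit vector $u$ in a $k$-dimensional subspace $V$ satisfies $\mathbb Ee^{\langle u,y\rangle}\le e^{\|\Pi_Vy\|^2/(2k)}$. Finally, $\Pr[\chi_k^2\le k/8]\le(e/8)^{k/2}\le e^{-k/2}$.

## B Interpolation and selection lemmas

**Lemma B.1 (Hidden curvature).** *Let finitely many points $(y_s,x_s)\in\mathbb R^d\times\mathbb R$ satisfy $|x_s|\le\|y_s\|$ and $|x_s-x_t|\le\|y_s-y_t\|$. For every $a\in\mathbb R$, there is a convex $18$-smooth $\psi$ with*
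$$\nabla\psi(y_s,x_s)=(4y_s,-x_s),\qquad\nabla\psi(0,a)=(0,a).$$

*Proof.* Assign the values $2\|y_s\|^2-x_s^2/2$ and $a^2/2$. For two of the given points, the left side of (2) is at least $\frac32\|y_s-y_t\|^2$. The squared gradient difference is at most $17\|y_s-y_t\|^2$.

For $(y_s,x_s)$ and $(0,a)$, in either order, the left side is
$$2\|y_s\|^2-\tfrac12x_s^2+\tfrac12a^2\pm ax_s\ge\tfrac12\|y_s\|^2+\tfrac14a^2 .$$
The squared gradient difference is at most $18\|y_s\|^2+2a^2$. So (2) holds with $L=18$. ∎

The next lemma uses the classical bottleneck, or single-linkage, distance.

**Lemma B.2 (An ordered tree).** *Given points $z_0,\dots,z_m$, there are parents $\pi(t)<t$, for $t\in[m]$, such that the tree path between any $s$ and $t$ has Euclidean length at most $m^2\|z_s-z_t\|$.*

*Proof.* Let $\beta(s,t)$ be the minimum, over paths from $s$ to $t$ through the given points, of the longest step. Then $\beta$ satisfies the ultrametric inequality, and $\beta(s,t)\le\|z_s-z_t\|\le m\beta(s,t)$. Let $\pi(t)$ minimize $\beta(\cdot,t)$ over earlier indices.

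For $s<t$, the tree path from $t$ to $s$ begins with the edge to $\pi(t)$. We have $\beta(t,\pi(t))\le\beta(s,t)$, and hence also $\beta(s,\pi(t))\le\beta(s,t)$. By induction on the larger index, every edge of the path has $\beta$-length at most $\beta(s,t)$. The path has at most $m$ edges, each of Euclidean length at most $m\|z_s-z_t\|$. ∎

**Lemma B.3 (Prescribing gradients).** *If $\|\xi_s-\xi_t\|\le\alpha\|z_s-z_t\|$ for $0\le s,t\le m$, then some $32m^4\alpha$-smooth function $h$ has $\nabla h(z_s)=\xi_s$ for all $s$.*

*Proof.* Scale so that $\alpha=1$, and take the tree of Lemma B.2. Set $h_0=0$ and $h_t=h_{\pi(t)}+\langle\xi_{\pi(t)},z_t-z_{\pi(t)}\rangle$. Summing along the tree path gives
$$|h_s-h_t-\langle\xi_t,z_s-z_t\rangle|\le m^4\|z_s-z_t\|^2 .$$
Add the values and gradients of $2m^4\|z\|^2$ to these data. The left side of (2) is now at least $m^4\|z_s-z_t\|^2$, and the gradient difference is at most $8m^4\|z_s-z_t\|$. Thus (2) holds with $L=32m^4$. Subtracting $2m^4\|z\|^2$ from the interpolant gives a function with curvature between $-4m^4$ and $28m^4$. ∎

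The last lemma is a maximum-volume argument of the kind used for Auerbach bases.

**Lemma B.4 (Selecting directions).** *Let $\mathcal D\subset\mathbb R^p$ be finite, and let $\Lambda:\mathcal D\to[0,\infty)$. There is a linearly independent $S\subseteq\mathcal D$ such that*
$$\mathrm{dist}(e,\mathrm{span}\,S)\le\Lambda(e)\quad(e\in\mathcal D),\qquad \mathrm{dist}(e,\mathrm{span}(S\setminus\{e\}))\ge\Lambda(e)\quad(e\in S).$$

*Proof.* For $\tau>0$, maximize $\mathrm{vol}(S)/\prod_{e\in S}(\Lambda(e)+\tau)$ over all subsets. Here $\mathrm{vol}(S)$ is the $|S|$-dimensional volume of the parallelepiped spanned by $S$, and $\mathrm{vol}(\emptyset)=1$. A maximizer is independent. Comparing it with the sets obtained by adding or removing one element gives both inequalities with $\Lambda+\tau$. Since there are finitely many subsets, one of them is a maximizer along a sequence $\tau\to0$. ∎

## C Proof of Proposition 2.2

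Fix the algorithm. If it stops early, let it query its output repeatedly. We define a randomized adversary and show that it succeeds with positive probability.

All deterministic choices below can be made semialgebraically from the available data, using the explicit interpolant of [13]. In particular, they are Borel.

### C.1 Choosing the directions

Draw a standard Gaussian $G\in\mathbb R^{p\times d}$, and put $W=G/\sqrt p$ and $w_t=W^\top\theta_t$.

At the end of phase $i$, let $\mathcal D_i$ consist of all query points so far and their pairwise differences, so that $|\mathcal D_i|\le m^2$. The adversary then takes four steps.

1. It obtains $S_i$ from Lemma B.4 with $\Lambda(e)=8\|G^\top e\|/\sqrt d$. Let $S_i'$ consist of the first $\min\{b,|S_i|\}$ elements of $S_i$.
2. It draws a uniform unit vector $\tilde u_i$ orthogonal to $S_i'$, to $u_1,\dots,u_{i-1}$, and to all $\theta_t,v_t$ of phase $i$. The available subspace has dimension at least $p-3b-n\ge p/2$.
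3. It *accepts* $u_i=\tilde u_i$ if this choice satisfies
$$|\langle u_i,e\rangle|\le\lambda\|W^\top e\|\qquad(e\in\mathcal D_i).\tag{3}$$
Otherwise it sets $u_i=0$. In either case (3) holds.
4. It obtains $\psi_i$ from Lemma B.1, with the points $(\lambda w_s,\langle u_i,\theta_s\rangle)$ for $1\le s\le ib$ and with $a=x_i^*$.

Put $B=[W,u_1,\dots,u_n]$, $z_0=z^*$, and $z_t=B^\top\theta_t$ for $t\ge1$. Each such $z_t$ is $i(t)$-masked. Define
$$R(z)=\sum_{j=1}^n\psi_j(\lambda w,x_j),\qquad F_1=F_0+\nu\left(\tfrac12\|x\|^2+R\right).$$
Since $n\lambda^2\le1$, the function $R$ has property 1 of the proposition.

Let $t$ be in phase $i$. For $j\ge i$, the gradient of $\frac12x_j^2+\psi_j(\lambda w,x_j)$ at $z_t$ is $(4\lambda^2w_t,0)$, whatever $u_j$ turns out to be. Together with Definition 2.2, this shows that $\nabla F_1(z_t)$ lies in $E_i$ and is known to the adversary at time $t$.

The vector $\hat v_t=(B^\top v_t)^{[i]}$ is also known at time $t$. As $u_i\perp v_t$,
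$$\langle B^\top v_t,g\rangle=\langle\hat v_t,g\rangle\qquad(g\in E_i).\tag{4}$$

We also need a proxy for distances that is known during phase $i$. Put $\bar z^i_0=z^*$ and $\bar z^i_s=z_s^{[i]}$ for $1\le s\le ib$. Let $\delta_i(s,s')=\|\bar z^i_s-\bar z^i_{s'}\|$.

Let $\phi_i$ be the map that replaces $x_j$ by $(|x_j|-\lambda\|w\|)_+$ for every $j\ge i$. It is $2$-Lipschitz, and $\phi_i(z_s)=\bar z_s^i$ for $0\le s\le ib$. By (3), the vectors $z_s-z_{s'}$ and $\bar z_s^i-\bar z_{s'}^i$ differ by at most $\|w_s-w_{s'}\|\le\delta_i(s,s')$, where $w_0=0$. Hence
$$\tfrac12\|z_s-z_{s'}\|\le\delta_i(s,s')\le2\|z_s-z_{s'}\|\qquad(0\le s,s'\le ib).\tag{5}$$

### C.2 Answering the calls

At time $t$ in phase $i$, let $\mathcal B_t$ be the compact set of arrays $(\xi_0,\dots,\xi_t)$ such that:

- $\xi_0=0$, and $\xi_s\in E_{i(s)}$ for $s\geq1$;
- $\|\xi_s-\xi_{s'}\|_\infty\le\delta_i(s,s')$ for all $s,s'\le t$;
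- $\langle\hat v_s,\xi_s\rangle=0$ for $1\le s<t$.

These are Lipschitz perturbations of the gradients that preserve all earlier answers. Let
$$\omega_t=\max_{\xi\in\mathcal B_t}\langle\hat v_t,\xi_t\rangle\ge0 .$$

If $\omega_t=0$, put $\Xi_t=0$. Otherwise take a maximizer $\xi$ and define $\Xi_t:\mathbb R^{d+n}\to E_i$ by the following formula, for each coordinate $l$ of $E_i$:
$$\Xi_t(z)_l=\min_{0\le s\le t}\left\{\xi_{s,l}+\|\phi_i(z)-\bar z_s^i\|\right\}.$$
Then $\Xi_t(z_s)=\xi_s$ for $s\le t$, and $\Xi_t$ is $2\sqrt p$-Lipschitz.

The adversary draws $\gamma_t$ uniformly from $[0,\sigma]$, where $\sigma=p^{-20}$, and answers
$$a_t=\Big\langle\hat v_t,\ \nabla F_1(z_t)+\sum_{s\le t}\gamma_s\Xi_s(z_t)\Big\rangle .$$
This number is known at time $t$, because $\phi_{i(s)}(z_t)=\phi_{i(s)}(z_t^{[i]})$ for $s\le t$.

After the last phase, put $\Xi=\sum_{t\le m}\gamma_t\Xi_t$. It vanishes at $z_0$. Lemma B.3 gives a function $h$ with $\nabla h(z_s)=\Xi(z_s)$ for all $s$, and with smoothness constant $64m^5\sqrt p\,\sigma\le p^{-3}$. Subtracting a constant gives property 2.

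Let $F=F_1+h$. For $s>t$, the vector $\Xi_s(z_t)$ lies in $E_{i(t)}$ and is orthogonal to $\hat v_t$. Using (4), we obtain
$$\nabla F(z_0)=g^*,\qquad\nabla F(z_t)\in E_{i(t)},\qquad a_t=\langle\hat v_t,\nabla F(z_t)\rangle=\langle\nabla f(\theta_t),v_t\rangle.\tag{6}$$
Thus the interaction is exactly the run of the algorithm on $f$, and property 3 holds. Note also that $F$ is $(L_0+20)$-smooth.

All of this holds even if some $u_i$ is zero. It remains to control the singular values of $B$.

### C.3 The kernel is hard to find

**Lemma C.1.** *Let $O$ be the event that $|S_i|\ge b$ for some $i$. Then $P(O)\le p^{Cm}e^{-bd/16}$, where $P$ is the law of the interaction above.*

*Proof.* **Step 1: a Gaussian comparison.** The *record* of an interaction is the list of $G$, the answers and the vectors $u_i$, in order of generation. It determines the calls, the points $z_t$ and the event $O$. It also determines every $\gamma_s$ for which $\omega_s>0$. Therefore, under $P$ and given the preceding record, $a_t$ is uniform on an interval of length $\sigma\omega_t$.

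For each parent map $\pi$, define a second law $Q_\pi$ on records. The algorithm, the law of $G$ and the rule for $u_i$ are unchanged. The answers are generated from independent standard Gaussian vectors $\zeta_t\in E_{i(t)}$ by
$$\rho_t=\lceil\delta_{i(t)}(t,\pi(t))\rceil_2,\qquad g_0=g^*,\qquad g_t=g_{\pi(t)}+\rho_t\zeta_t,\qquad a_t=\langle\hat v_t,g_t\rangle.\tag{7}$$

Given the preceding record, $a_t$ is an affine function of $\zeta=(\zeta_1,\dots,\zeta_m)$. Write its linear part as $\langle A_t,\zeta\rangle$. The conditional law of $a_t$ is Gaussian, with standard deviation
$$\tau_t=\max\{\langle A_t,\zeta\rangle:\ \|\zeta\|\le1,\ \langle A_s,\zeta\rangle=0\text{ for }s<t\}.$$

Let $\Omega_\pi$ be the set of records that the adversary can produce and for which $\pi$ satisfies the conclusion of Lemma B.2. These sets cover all of the adversary's records. Three facts hold on $\Omega_\pi$.

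(a) *We have $\tau_t\le8m^2\omega_t$.* Take $\zeta$ attaining $\tau_t$, and set $\xi_0=0$ and $\xi_s=\xi_{\pi(s)}+\rho_s\zeta_s$. By (5), $\rho_s\le4\|z_s-z_{\pi(s)}\|$. Summing along tree paths gives
$$\|\xi_s-\xi_{s'}\|\le4m^2\|z_s-z_{s'}\|\le8m^2\delta_{i(t)}(s,s')\qquad(s,s'\le t).$$
So $\xi/(8m^2)\in\mathcal B_t$.

(b) *If $\omega_t>0$, then $\tau_t>0$.* By (5), $\rho_s=0$ implies $z_s=z_{\pi(s)}$. Hence every array in $\mathcal B_t$ can be written as $\xi_s=\xi_{\pi(s)}+\rho_s\zeta_s$ with $\zeta_s\in E_{i(s)}$. Apply this to a maximizer and normalize $\zeta$.

(c) *The recorded answers are not far from their Gaussian means.* Put
$$\bar\zeta_s=\frac{\nabla F(z_s)-\nabla F(z_{\pi(s)})}{\rho_s},$$
with $\bar\zeta_s=0$ if $\rho_s=0$. By (6), $\bar\zeta_s\in E_{i(s)}$, and substituting $\bar\zeta$ in (7) reproduces all the answers. By (5), $\|\bar\zeta\|^2\le4(L_0+20)^2m$. The standardized deviations of the $a_t$ from their conditional means are the coordinates of $\bar\zeta$ along the Gram–Schmidt orthonormalization of the $A_t$. Their squares therefore sum to at most $Cm$. When $\tau_t=0$, the recorded answer equals its conditional mean.

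Along a record in $\Omega_\pi$, the two conditional laws of $a_t$ are thus either the same point mass or both absolutely continuous. Multiplying the ratios of their densities gives
$$\frac{dP}{dQ_\pi}\le\left(\frac{8\sqrt{2\pi}\,m^2}{\sigma}\right)^me^{Cm}\le p^{Cm}\qquad\text{on }\Omega_\pi .$$
There are $m!\le p^{2m}$ parent maps, so
$$P(O)\le p^{Cm}\max_\pi Q_\pi(O).\tag{8}$$

**Step 2: reduction to linear measurements.** Fix $\pi$, the vector $\zeta$, and the independent seeds used to draw the $\tilde u_i$. Only $G$ remains random. The answers (7) would be adaptive affine measurements of $G$, except that $S_i'$, the acceptance decisions and the $\rho_t$ depend on $G$. We remove this dependence by guessing them.

An *advice string* $\mathsf a$ lists, for each phase, the indices of the elements of $S_i'$ and the acceptance decision. There are at most $(2(m^2+1)^b)^n\le p^{Cm}$ advice strings.

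For each $\mathsf a$ and each $k\in\mathbb Z^m$, define a *simulation* of (7). It follows $\mathsf a$ when choosing the $u_i$, and it uses
$$\rho_t=2^{k_t}\lceil\bar\delta_t\rceil_2 .$$
Here $\bar\delta_t^2$ is the conditional expectation of $\delta_{i(t)}(t,\pi(t))^2$ given the simulation's earlier answers.

In a simulation, $a_t$ is affine in $G$, with coefficients determined by the earlier answers. Given the answers at any stage, $G$ is therefore a standard Gaussian conditioned on an affine subspace of codimension at most $m$. In particular, $\delta_{i(t)}(t,\pi(t))$ is conditionally the norm of a Gaussian vector with at most $p$ coordinates, possibly degenerate and not centered.

Call $(\mathsf a,k)$ *faithful* at $G$ if the simulation coincides with experiment (7), including its sets $S_i'$, decisions and $\rho_t$, and if $k_t=0$ whenever $\bar\delta_t=0$. For almost every $G$, a faithful pair can be constructed step by step. The only obstruction is that exactly one of $\delta_{i(t)}(t,\pi(t))$ and $\bar\delta_t$ vanishes. This has probability zero in each of the countably many simulations.

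When $\bar\delta_t>0$, faithfulness requires
$$2^{k_t-1}\le\delta_{i(t)}(t,\pi(t))/\bar\delta_t\le2^{k_t+1}.$$
This has conditional probability at most $C\sqrt p\,2^{-|k_t|}$. For $k_t\ge0$, use Markov's inequality. For $k_t<0$, choose a coordinate with second moment at least $\bar\delta_t^2/p$, and use the bound $\Pr[|X|\le\eta\sqrt{\mathbb EX^2}]\le C\eta$, valid for every scalar Gaussian with $\mathbb EX^2>0$. Consequently,
$$\Pr[(\mathsf a,k)\text{ is faithful}]\le C\sqrt p\,2^{-\|k\|_\infty}.\tag{9}$$

**Step 3: a small-ball estimate.** Suppose that $(\mathsf a,k)$ is faithful and $O$ occurs. The first set $S_i'$ of size $b$ is determined by $\mathsf a$ and the answers. Rescale its elements $e_1,\dots,e_b$ so that each has distance $1$ from the span of the others. Lemma B.4 then gives $\|G^\top e_l\|\le\sqrt d/8$.

For $Y=[e_1,\dots,e_b]$, the matrix $(Y^\top Y)^{-1}$ has unit diagonal, and hence trace $b$. So at least $\lceil b/2\rceil$ squared singular values of $Y$ are at least $1/2$. Let $V$ consist of $\lceil b/2\rceil$ corresponding left singular vectors, and put $J=d\lceil b/2\rceil$. Then
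$$\|G^\top V\|_{\rm F}^2\le2\|G^\top Y\|_{\rm F}^2\le J/16 .$$

The left side is the squared norm of the projection of $G$ onto a $J$-dimensional subspace determined by the answers. This subspace meets the unmeasured subspace in dimension $J'\ge J-m\ge J/2$. On the intersection, $G$ is conditionally standard Gaussian. Since $\Pr[\chi^2_{J'}\le J'/8]\le e^{-J'/2}$,
$$\Pr[(\mathsf a,k)\text{ is faithful and }O\text{ occurs}]\le e^{-bd/8}.\tag{10}$$

Take the geometric mean of (9) and (10), and sum over $(\mathsf a,k)$. We have
$$\sum_{k\in\mathbb Z^m}2^{-\|k\|_\infty/2}\le\Big(\sum_{j\in\mathbb Z}2^{-|j|/(2m)}\Big)^m\le(Cm)^m .$$
Averaging over $\zeta$ and the seeds gives $Q_\pi(O)\le p^{Cm}e^{-bd/16}$. The lemma follows from (8). ∎

### C.4 Completing the proof

Since $m=nb$ and $n\log p\le c_0d$, Lemma C.1 gives $P(O)\le e^{-bd/32}\le1/10$ for small $c_0$.

If $|S_i|<b$, then $\tilde u_i\perp S_i$. Lemma B.4 gives $\mathrm{dist}(e,\mathrm{span}\,S_i)\le8\sqrt{p/d}\,\|W^\top e\|$ for every $e\in\mathcal D_i$. The spherical moment bound shows that $\tilde u_i$ violates (3) for a given $e$ with probability at most $2e^{-\lambda^2d/256}=2p^{-8}$. Thus all directions are accepted with probability at least $9/10-2nm^2p^{-8}\ge4/5$.

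With probability at least $9/10$, the singular values of $W$ lie in $[0.9,1.1]$. Fix such a $W$, and let $\tilde U=[\tilde u_1,\dots,\tilde u_n]$. Applying the spherical moment bound successively to its columns gives
$$\Pr[\,|y^\top W^\top\tilde Uy'|>1/8\,]\le2e^{-p/310}$$
for fixed unit vectors $y,y'$. A union bound over $1/4$-nets, with at most $9^{d+n}$ pairs, gives $\|W^\top\tilde U\|_{\rm op}\le1/4$ with probability at least $9/10$.

These events occur together with positive probability. The $u_i$ are then orthonormal, and the eigenvalues of $B^\top B$ lie in $[0.56,1.46]$. This proves Proposition 2.2. ∎

## D Proofs of the oracle complexity bounds

An algorithm can query its output at the cost of one extra call. To prove a lower bound $M$, it therefore suffices to find an instance on which none of the first $M$ query points is a solution.

Both masked chains use the convex conjugate $\ell:\mathbb R\times\mathbb R^d\to\mathbb R$ of
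$$\ell^*(a,\eta)=\tfrac12a^2+\tfrac12\|\eta\|^2+\tfrac12(4|a|+\|\eta\|)^2 .$$
Since $\ell^*$ is $1$-strongly convex, $\ell$ is convex and $1$-smooth. It is also homogeneous of degree two and even in each argument. Taking $\eta=0$ in the conjugate gives $\ell(s,y)\ge s^2/34$. The condition $(s,y)\in\partial\ell^*(\nabla\ell(s,y))$ gives
$$\nabla\ell(s,y)=(0,y/2)\ \text{ if }|s|\le2\|y\|,\qquad\nabla\ell(s,0)=(s/17,0),\qquad|\partial_s\ell(s,y)|\le|s|/17.\tag{11}$$

### D.1 Proof of Theorem 3.1

**Lower bound.** Take $c_0$ from Proposition 2.2 with $L_0=4$, and put
$$d=\lfloor c_0r\rfloor,\qquad n=\left\lfloor\min\{c_0d/\log p,\ N/600\}\right\rfloor .$$

If $n<2$, an $\Omega(p)$ bound suffices. Answer the first $\lfloor(p-1)/2\rfloor$ calls with zero, and choose a unit vector $u$ orthogonal to all their points and directions. The function $\frac L2(\langle u,\theta\rangle-\sqrt{2\Delta/L})^2$ gives these answers, and its gap at every query point is $\Delta$.

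Now let $n\ge2$. Set
$$\alpha=\max\{74/\sqrt\kappa,\ 1/n\}\le\tfrac12,\qquad q=1-\alpha,\qquad\nu=\frac{\alpha^2}{34q},\qquad x_j^*=q^j,$$
and define
$$F_0(z)=\tfrac12\|w\|^2+\alpha\,\ell(1+q-x_1,\lambda w)+\sum_{j=2}^n\ell(x_{j-1}-x_j,\lambda w)+\alpha\,\ell(x_n,\lambda w).$$
This function is convex and $4$-smooth.

At an $i$-masked point $z$, and at $z^{[i]}$, the terms with $j>i$ and the last term fall under the first case of (11). The other terms involve only $w,x_1,\dots,x_i$. So $F_0$ is a masked chain.

The second identity in (11) gives $\nabla_wF_0(z^*)=0$ and
$$\partial_{x_j}F_0(z^*)=\tfrac1{17}(\alpha q^j-\alpha q^{j-1})=-2\nu q^j .$$
Hence $g^*=0$. Let $F$ and $B$ be given by Proposition 2.2. As $2p^{-3}\le\nu\le1/68$, the function $F$ is $5$-smooth and $\nu/2$-strongly convex. Its minimizer is $z^*$.

Apply the smoothness bound at $z^*$ to each term of $F$. The linear terms sum to zero, and $\|x^*\|^2\le1/\alpha$, so
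$$F(0)-F(z^*)\le\tfrac12\Big(\alpha q^2+\sum_{j=2}^n\alpha^2q^{2j-2}+\alpha q^{2n}+20\nu\|x^*\|^2\Big)\le3\alpha .$$

If $z$ is $i$-masked with $i\le\lceil n/2\rceil$, then
$$\|z-z^*\|\ge\tfrac12\|\phi_i(z)-\phi_i(z^*)\|\ge\tfrac12\sqrt{n/2}\,q^n .$$
Using $\alpha n\ge1$ and $q\ge e^{-2\alpha}$, we get
$$F(z)-F(z^*)\ge\frac{\nu n}{32}q^{2n}\ge\frac{\alpha}{1088}e^{-4\alpha n}.$$

The function $f(\theta)=F(B^\top\theta)$ has rank $d+n\le r$. It is $20$-smooth and $\nu/8$-strongly convex on its active subspace, and $160/\nu\le5440/\alpha^2\le\kappa$. Multiply $f$ by $\Delta/(3\alpha)$, and rescale its argument so that the smoothness bound becomes $L$. This puts it in the required class. The rescaling is fixed in advance, so we may apply Proposition 2.2 to the correspondingly rescaled algorithm.

Since $4\alpha n\le4+\frac12\log(\Delta/\epsilon)$, each of the first $b\lceil n/2\rceil$ query points has gap at least
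$$\frac{e^{-4}}{3264}\sqrt{\Delta\epsilon}>\epsilon .$$
This proves the lower bound.

**Upper bound.** Accelerated gradient descent started at $0$ stays in $H$ and costs $O(pN)$ calls.

Alternatively, we can first find $H$. Compute $\nabla f(0)$, and maintain subspaces $V\subseteq H$ and $V'\subseteq H^\perp$, both initially zero. While $V+V'\ne\mathbb R^p$, take a unit vector $v\perp V+V'$. Use one call to evaluate
$$\langle\nabla f(v)-\nabla f(0),v\rangle\ge\mu\|\Pi_Hv\|^2 .$$
If the value is zero, add $v$ to $V'$. Otherwise compute $\nabla f(v)-\nabla f(0)$ and add it to $V$. This vector is new because it is not orthogonal to $v$. We obtain $V=H$ within $(r+2)p$ calls, and acceleration on $H$ costs a further $O(rN)$. ∎

### D.2 Proof of Theorem 3.2

**Lower bound.** Carmon et al. [11] define
$$\Gamma(x)=-\Phi(x_1)+\sum_{j=2}^n\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big],$$
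where $\Phi(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}\,dt$, and $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\Psi(s)=0$ otherwise. Their Lemmas 1–3 give the following properties.

- $|\Gamma|\le12n$ and $\|\nabla\Gamma\|\le23\sqrt n$, and $\Gamma$ is $C$-smooth.
- If $|x_i|<1$ for some $i$, then some $j$ has $|x_j|<1$ and $|\partial_j\Gamma(x)|>1$.

Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$, vanishes on $[1/2,\infty)$, and has $|\chi'|\le5$. Put
$$F_0(z)=125\|w\|^2+\chi(\lambda\|w\|)\,\Gamma(x)+\sum_{j=1}^n\ell(x_j,\lambda w).$$
The Hessian of the middle term has norm $O(1+\lambda\sqrt n+\lambda^2n)=O(1)$. So $F_0$ is $L_0$-smooth for an absolute constant $L_0$.

To check that $F_0$ is a masked chain, let $z$ be $i$-masked. If $\lambda\|w\|\ge1/2$, the middle term has zero gradient at $z$ and $z^{[i]}$. Otherwise $|x_j|\le1/2$ for all $j\ge i$. The summands of $\Gamma$ with index above $i$ then vanish, together with their gradients, at both points. The last sum is handled by (11).

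The origin is $1$-masked, so Proposition 2.2 applies with $\nu=0$ and $z^*=0$. The resulting $F=F_0+h$ satisfies
$$F(z)\ge\tfrac1{34}\|z\|^2-12n-\tfrac12p^{-3}\|z\|^2\ge-12n .$$
Its initial gap is therefore at most $24n$.

We claim that $\|\nabla F(z)\|>1/2$ whenever some $x_i=0$. The gradient of the middle term has norm at most $23\sqrt n+60\lambda n\le83\sqrt n$. By homogeneity of $\ell$,
$$\langle\nabla F(z),z\rangle\ge\tfrac1{18}\|z\|^2-83\sqrt n\,\|z\| .$$
This proves the claim for $\|z\|\ge1512\sqrt n$. For smaller $z$ we have $\|\nabla h(z)\|\le1/4$, and there are two cases.

- If $\lambda\|w\|\ge1/4$, the derivative of $F_0$ along $w/\|w\|$ is at least $250\|w\|-60\lambda n\ge1/\lambda\ge1$. The $\ell$ terms contribute non-negatively because they are convex and even in $w$.
- If $\lambda\|w\|<1/4$, then $\chi=1$. The second property of $\Gamma$ and (11) give $|\partial_{x_j}F_0(z)|>16/17$ for some $j$.

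The claim follows. Thus $f(\theta)=F(B^\top\theta)$ is $4(L_0+1)$-smooth, and its gradient norm exceeds $1/4$ at the first $nb$ query points.

Rescale so that these two bounds become $L$ and $\epsilon$. The initial gap becomes at most $1536(L_0+1)n\epsilon^2/L$. We may therefore take
$$d=\lfloor c_0r\rfloor,\qquad n=\left\lfloor\min\left\{\frac{c_0d}{\log p},\ \frac{T}{1536(L_0+1)}\right\}\right\rfloor .$$
If $n<2$, use Theorem 3.3 with rank one instead.

**Upper bound.** Gradient descent costs at most $p(2T+1)$ calls. For the other bound we use the subspace-growing idea of adaptive `LRGD` [1].

Maintain a subspace $V\subseteq H$, initially zero, and compute $\Pi_V\nabla f(\theta)$ at each iterate. If its norm exceeds $\epsilon$, subtract $\Pi_V\nabla f(\theta)/L$ from $\theta$. This decreases $f$ by more than $\epsilon^2/(2L)$, so it happens at most $2T$ times.

Otherwise, stop if $\dim V=r$. If $\dim V<r$, complete the gradient, stop if its norm is at most $\epsilon$, and add it to $V$ if not. At most $r$ gradients are completed, so the total cost is at most $rp+r(2T+1)$. ∎

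### D.3 Proof of Theorem 3.3

Define
$$F_r(x)=\sum_{j=1}^r8^{1-j}\sin x_j\prod_{l<j}\sin^2x_l .$$
Then $F_r(0)=0$ and $|F_r|\le8/7$. Its Hessian has norm at most $\sum_{j\ge1}2j\,8^{1-j}<3$.

With the empty sum equal to zero, we have
$$F_r(x)=\sin x_1+\tfrac18\sin^2x_1\,F_{r-1}(x_2,\dots,x_r).$$
If $\sin^2x_1\le1/2$, then $|\partial_1F_r|\ge\frac57|\cos x_1|>\frac12$. Otherwise $\|\nabla F_r\|\ge\frac1{16}\|\nabla F_{r-1}\|$. By induction, $\|\nabla F_r(x)\|>8\cdot16^{-r}$ whenever some coordinate of $x$ is zero.

Let phase $i\in[r]$ now consist of $\lfloor(p-i)/2\rfloor$ calls. At its end, choose a unit vector $u_i$ orthogonal to the earlier $u_j$ and to the points and directions of this phase. These are at most $p-1$ constraints. Put $U=[u_1,\dots,u_r]$ and $f(\theta)=F_r(U^\top\theta)$.

On the hyperplane $x_i=0$, the function $F_r$ depends only on $x_1,\dots,x_{i-1}$. So during phase $i$ the adversary already knows $f$ on $\mathrm{span}(\theta_t,v_t)$, and it can answer consistently.

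Every query point has a zero coordinate in $U^\top\theta_t$, and there are at least $r(p-r-1)/2$ such points. Rescaling gives the required instance, because $3\cdot\frac87/(8\cdot16^{-r})^2<256^r\le T$. ∎

### D.4 Proof of Proposition 2.1

Let the columns of $U$ be an orthonormal basis of $H$. Let $S\in\mathbb R^{p\times36r}$ have independent centered Gaussian entries of variance $1/(36r)$. With probability at least $1-2e^{-2r}>2/3$, the singular values of $U^\top S$ lie in $[1/2,3/2]$.

The function $y\mapsto f(Sy)$ then has the same infimum as $f$. Its smoothness, its gradient norms and its strong convexity on its active subspace differ from those of $f$ by constant factors. Apply gradient descent or its accelerated version, at $36r$ calls per iteration. ∎
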